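# An Exact Second-Order Implicit Function Theorem for Optimization Problems with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## PREFACE

A computed optimum is more useful when one also knows how fast it moves as a price, a load or a temperature is changed. The usual formulas obtain this rate from the first and second derivatives of the objective and the constraints at the computed point. Sometimes those numbers do not contain the answer. Two problems may share all of them while their solutions move in different ways.

This paper determines, for twice continuously differentiable problems with finitely many inequality constraints, exactly when the numbers do contain the answer. It also gives the answer in every such case.

## SUMMARY

We consider $C^2$ programs with finitely many inequality constraints, perturbed in one direction. We give an explicit test on the first and second derivatives at a point. The test is necessary and sufficient for the minimizers near that point to have a right derivative in every $C^2$ program with those derivatives. No constraint qualification is assumed, and multipliers may be nonunique, unbounded or absent. Outside one borderline case, the test is already necessary for all cubic programs with these derivatives to have the same right derivative.

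We also show that whenever the derivatives determine the leading term of the solution, that term has the form $t\dot x$ or $\sqrt t\,e$. The second case has an exact test as well.

An example shows that the test of Bigelow and Shapiro is not sufficient as originally stated.

## CONTENTS

I. Introduction
II. The General Case, Motivation
III. Proof of Results of Section II
IV. Regular Constraints and Kuhn-Tucker Points
V. Four Examples
Appendix: Lemmas on Systems of Inequalities
References

## I. INTRODUCTION

Let the parameters of a mathematical program move along a ray, and let $t\ge0$ measure their displacement. Bigelow and Shapiro (Ref. 1, Theorem 3) assume that the Kuhn-Tucker conditions have a unique solution for each $t$. They assert that this solution has a right derivative whenever the differentiated conditions are uniquely solvable. Their test uses only first and second derivatives at one point.

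We ask for the best possible test using that information. Theirs is not necessary, since minimizers can be differentiable when there are no multipliers at all. Example 1 shows that it is not sufficient either.

Section II motivates and states an exact test for $C^2$ programs with inequality constraints, and Sec. III proves it. Section IV specializes to regular constraints, supplies the hypothesis missing from Ref. 1, and treats Kuhn-Tucker points that need not be minimizers. Section V contains examples. The auxiliary lemmas are in the Appendix.

Necessity always refers to the class of all programs having the given derivatives. A particular program may have a differentiable solution for other reasons, such as convexity or linearity of its constraints. Equality constraints with independent gradients in $x$ can be eliminated beforehand. Other equality constraints are not treated.

For independent constraint gradients, differentiability is due to Fiacco and McCormick (Ref. 2) and, without strict complementarity, to Jittorntrum (Ref. 3). Nonunique multipliers were treated in Refs. 4–7. That work led to a sufficient condition under Gollan's directional constraint qualification (Ref. 8), presented in Sec. 5.2 of Ref. 9. Expansions in $\sqrt t$ under the same qualification appear in Refs. 5 and 9. Ralph and Dempe (Ref. 10) use a constant rank assumption, which involves a whole neighborhood. Sufficient conditions for stability and sensitivity under weaker qualifications were given by Arutyunov and Izmailov (Ref. 11) and by Gfrerer and Klatte (Ref. 12).

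To our knowledge, a necessary and sufficient test has not been given before. Ours shows that the classical condition is necessary where Gollan's qualification holds, and it finds all the remaining cases. The parabolic arcs we use are standard (Refs. 9, 13). Proving necessity by small separated perturbations is an idea from the theory of sufficiency of jets (Ref. 14). Pham (Ref. 15) studies the related question of when a Taylor polynomial determines unconstrained minimality.

## II. THE GENERAL CASE, MOTIVATION

Consider the problem

$$\text{Min } g_0(x,t)\quad\text{s.t. } g_i(x,t)\le0,\quad i=1,\dots,m, \tag{1}$$

near $x=0\in E^n$, for small $t\ge0$. After discarding inactive constraints and subtracting a constant from the objective, we have $g_i(0,0)=0$ for $i=0,\dots,m$. Write $z=(x,t)$. The second-order Taylor polynomial of $g_i$ is

$$G_i=\ell_i+q_i,\qquad \ell_i(z)=a_i\cdot x+b_it,$$

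where $q_i$ is a quadratic form. We call the $G_i$ the *data*. Any $C^2$ functions $g_0,\dots,g_m$, defined near the origin and having these Taylor polynomials, form a *realization* of the data.

Given a realization and a closed ball $B$ about $0$ on which it is defined, let $M(t)$ be the set of minimizers of (1) within $B$. Let $V(t)$ be the minimum value. The realization is *stable* if, for some $B$, we have $M(0)=\{0\}$, and $M(t)$ is nonempty for small $t$ and shrinks to $\{0\}$ as $t\downarrow0$. Any two such balls give the same $M(t)$ for small $t$, and for a stable realization we use such a ball. Unless we say otherwise, statements about $x(t)$ refer to every choice $x(t)\in M(t)$. Sums run over $i=1,\dots,m$ unless other limits are shown.

For a Kuhn-Tucker multiplier $\pi$ at $t=0$, put $q_\pi=q_0+\sum\pi_iq_i$. The differentiated conditions of Ref. 1 are

$$\begin{aligned}
&\nabla_xq_\pi(\dot x,1)+\textstyle\sum\dot\pi_ia_i=0,\\
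&\ell_i(\dot x,1)=0 &&\text{if }\pi_i>0,\\
&\ell_i(\dot x,1)\le0,\quad\dot\pi_i\ge0,\quad\dot\pi_i\,\ell_i(\dot x,1)=0&&\text{if }\pi_i=0.
\end{aligned}\tag{2}$$

We begin instead, informally, by substituting $x=td+t^2w$ in (1). The terms of order $t$ give the linear program

$$\text{Min }\ell_0(d,1)\quad\text{s.t. } d\in P=\{d\mid \ell_i(d,1)\le0,\ i\ge1\}.$$

Let $v$ be its value and $S$ its solution set. When $S\ne\emptyset$, its dual solutions form the nonempty polyhedron

$$\Pi=\{\pi\ge0\mid a_0+\textstyle\sum\pi_ia_i=0,\ \ b_0+\sum\pi_ib_i=v\}.$$

The recession cone of $\Pi$ is generated by

$$\Lambda=\{\lambda\ge0\mid \textstyle\sum\lambda_i=1,\ \sum\lambda_ia_i=0,\ \sum\lambda_ib_i=0\},$$

a set that is defined whether or not $S$ is empty. Put

$$N(z)=\max_{\lambda\in\Lambda}\sum\lambda_iq_i(z),\qquad Q(z)=\max_{\pi\text{ a vertex of }\Pi}q_\pi(z),$$

with $N\equiv-\infty$ if $\Lambda$ is empty. We use $Q$ only when $S\neq\emptyset$.

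The terms of order $t^2$ in the active constraints can be made nonpositive exactly when $N(d,1)\le0$. Define

$$D=\{d\in P\mid N(d,1)\le0\},\qquad D^\circ=\{d\in P\mid N(d,1)<0\},\qquad v^\circ=\inf_{d\in D^\circ}\ell_0(d,1).$$

A velocity in $D^\circ$ is feasible whatever the Taylor remainders are. For a velocity in $D\setminus D^\circ$, feasibility can depend on the remainders. The possible derivatives should therefore form the set $\Delta$ of points of $D$ that no point of $D^\circ$ improves upon.

We also need the set $\Gamma$ of directions in which the solution might leave with infinite speed. It lies in the critical cone

$$C=\{e\mid a_i\cdot e\le0,\ i=0,\dots,m\}.$$

**Case 1: $S\cap D^\circ\ne\emptyset$.** Here $v^\circ=v$, and the term $t^2Q$ decides among the points of $S$. Put $Q^\circ=\inf\{Q(d,1)\mid d\in S\cap D^\circ\}$ and

$$\Delta=\{d\in S\cap D\mid Q(d,1)\le Q^\circ\},\qquad \Gamma=\{e\in C\mid N(e,0)\le0,\ Q(e,0)\le0\}. \tag{3}$$

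**Case 2: $S\cap D^\circ=\emptyset$.** Now the remainders can change the value by much more than $t^2$, and $Q$ decides nothing. Put

$$\Delta=\{d\in D\mid \ell_0(d,1)\le v^\circ\},\qquad \Gamma=\{e\in C\mid N(e,0)\le0\}. \tag{4}$$

**THEOREM 1.**

(i) *Suppose that $D^\circ\ne\emptyset$ and $\Gamma=\{0\}$. Then every realization is stable, $x(t)=O(t)$, and all cluster points of $x(t)/t$ as $t\downarrow0$ lie in $\Delta$. There is a realization in which every point of $\Delta$ is a cluster point.*

(ii) *If $D^\circ=\emptyset$ or $\Gamma\ne\{0\}$, there is a realization in which, whatever the ball $B$, there is no choice of minimizers with $x(t)=O(t)$.*

(iii) *Consequently, every realization has, for some $B$, a choice of minimizers that starts at $0$ and is right differentiable there if and only if*

$$D^\circ\ne\emptyset,\qquad\Gamma=\{0\},\qquad\Delta\text{ is a single point }\dot x. \tag{5}$$

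*In that case $x(t)=t\dot x+o(t)$ in every realization.*

Usually, polynomials suffice to show that (5) is needed.

**THEOREM 2.** *Fix $\dot x$. Suppose that, for every linear form $L(z)$, the realization $g_i=G_i+L^3$, $i=0,\dots,m$, is stable and has $x(t)=t\dot x+o(t)$. Then $D^\circ\ne\emptyset$ and $\Delta=\{\dot x\}$. Moreover $\Gamma=\{0\}$, except possibly when Case 2 holds and $v^\circ=v$.*

Say that the data *determine the leading term* if there is a function $\xi$ such that every realization is stable and satisfies

$$x(t)=\xi(t)+o(t+|\xi(t)|).$$

The substitution $t=s^2$ produces the *substituted data*

$$\ell_i'(x,s)=a_i\cdot x,\qquad q_i'(x,s)=q_i(x,0)+b_is^2.$$

**THEOREM 3.** *The data determine the leading term if and only if one of the following holds.*

(i) *The data satisfy (5). One may then take $\xi(t)=t\dot x$.*

(ii) *The substituted data satisfy (5), and their single point $e$ is not zero. One may then take $\xi(t)=\sqrt t\,e$.*

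## III. PROOF OF RESULTS OF SECTION II

We begin with estimates valid in every realization. If $d\in D^\circ$, Lemma A2 with $z=(d,1)$ supplies a $w$ for which $td+t^2w$ is feasible for small $t$. The objective there is

$$t\ell_0(d,1)+t^2\big(a_0\cdot w+q_0(d,1)\big)+o(t^2).$$

Thus, if $D^\circ\neq\emptyset$, then $M(t)\ne\emptyset$ for small $t$, and

$$\limsup_{t\downarrow0} \frac{V(t)}t\le v^\circ;\qquad\text{in Case 1,}\quad\limsup_{t\downarrow0}\frac{V(t)-vt}{t^2}\le Q^\circ. \tag{6}$$

Next let $z$ be feasible. Sum the constraints with weights in $\Lambda$, or add them to the objective with a vertex of $\Pi$ as weights. This gives

$$N(z)\le o(|z|^2);\qquad\text{in Case 1,}\quad g_0(z)\ge vt+Q(z)-o(|z|^2). \tag{7}$$

It follows from (6) and (7) that

$$D^\circ\ne\emptyset,\quad t_j\downarrow0,\quad x_j\in M(t_j),\quad x_j/t_j\to d\qquad\text{imply}\qquad d\in\Delta. \tag{8}$$

If $D^\circ$ and $\Delta$ are nonempty, then $v^\circ$ is finite, and so is $Q^\circ$ in Case 1. The polyhedron

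$$S'=\{d\in P\mid\ell_0(d,1)\le v^\circ\}$$

is then nonempty, because $v\le v^\circ$ and a linear program attains a finite infimum. In Case 1 it equals $S$. In Case 2 it is disjoint from $D^\circ$. Indeed, $D^\circ$ is relatively open in $P$, so a common point would be a local minimizer of the linear program and would lie in $S$.

**LEMMA 4.** *Let $P\ne\emptyset$ and $R>0$. There are $c,K>0$ with the following property. Suppose that $t>0$, $|x|\le Rt$, $\varepsilon\ge Kt$, and*

$$G_i(x,t)+\varepsilon t^2\le0,\qquad i\ge1.$$

*Then $D^\circ\neq\emptyset$. If also $\Delta\ne\emptyset$, then*

$$G_0(x,t)+\varepsilon t^2>vt+Q^\circ t^2\ \text{ in Case 1},\qquad G_0(x,t)\ge v^\circ t+c\varepsilon t\ \text{ in Case 2}.$$

**Proof.** All constants depend only on $R$ and the data. Put $d=x/t$. The hypothesis gives $\ell_i(d,1)\le K_1t$ for $i\ge1$, and $N(d,1)\le-\varepsilon$. The point $d$ and its projections used below stay in a bounded set. Let $K_2$ be a Lipschitz constant there for $N(\cdot,1)$ and $Q(\cdot,1)$, whenever these are defined and finite.

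By Lemma A1, the projection of $d$ on $P$ is within a constant times $t$ of $d$. For large $K$ it therefore lies in $D^\circ$.

Now suppose $\Delta\ne\emptyset$, and let $d'$ be the projection of $d$ on $S'$. Lemma A1 gives

$$|d-d'|\le K_3\big(t+(G_0(x,t)/t-v^\circ)_+\big).$$

In Case 2 we have $N(d',1)\ge0$, so $\varepsilon\le K_2|d-d'|$. The assertion follows for $K\ge2K_2K_3$.

In Case 1, suppose that the assertion fails. Then $|d-d'|\le K_4t$. For $K>K_2K_4$ we obtain $d'\in S\cap D^\circ$ and $Q(d,1)>Q^\circ-\varepsilon$. Adding the constraints to the objective as in (7) yields

$$G_0(x,t)\ge vt+t^2Q(d,1)>vt+(Q^\circ-\varepsilon)t^2,$$

a contradiction. Q.E.D.

**Proof of Theorem 1.** Suppose that $D^\circ\ne\emptyset$ and $\Gamma=\{0\}$. We claim that there is no feasible sequence $(x_j,t_j)\to0$ with $x_j\ne0$ and $0\le t_j=o(|x_j|)$ on which

$$g_0\le vt_j+O(t_j^2)\ \text{ in Case 1},\qquad g_0\le O(t_j)\ \text{ in Case 2}.$$

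A cluster point of $x_j/|x_j|$ would be a unit vector of $C$, and by (7) it would lie in $\Gamma$. This proves the claim.

Taking $t_j=0$ shows that $M(0)=\{0\}$ for a small ball $B$. By (6), every cluster point of $x(t)$ is feasible at $t=0$ with objective at most zero, and so equals $0$. The realization is thus stable. The claim and (6) now give $x(t)=O(t)$, and (8) applies. This proves (i) except for its last sentence.

For the rest, assume only that every realization has, for some ball, a choice of minimizers with $x(t)=O(t)$. We shall prove that $D^\circ\ne\emptyset$ and $\Gamma=\{0\}$, which is (ii). We shall also construct the realization promised in (i).

Consider the tightened realization

$$g_i^+=G_i+|z|^{9/4},\qquad i=0,\dots,m.$$

A cluster point of its bounded quotient $x(t)/t$ lies in $P$. Lemma 4, with $\varepsilon=|z|^{9/4}/t^2\ge t^{1/4}$, gives $D^\circ\ne\emptyset$. Then (8) gives $\Delta\ne\emptyset$. Put

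$$T(t)=vt+Q^\circ t^2\ \text{ in Case 1},\qquad T(t)=v^\circ t+t^{13/10}\ \text{ in Case 2}.$$

By Lemma 4, for each $R$ and all small $t>0$,

$$g_0^+(x,t)>T(t)\quad\text{whenever $x$ is feasible for $g^+$ and }|x|\le Rt. \tag{9}$$

We use two kinds of competing arcs $z'=(x'(t),t)$.

(a) For $d\in\Delta$, take $w$ from Lemma A2 with $z=(d,1)$, and put $x'=td+t^2w$. Then $G_i(z')\le O(t^3)$ for $i\ge1$. Also,

$$G_0(z')\le vt+Q^\circ t^2+O(t^3)\ \text{ in Case 1},\qquad G_0(z')\le v^\circ t+O(t^2)\ \text{ in Case 2}.$$

(b) For $0\neq e\in\Gamma$, choose $d\in S'$ and take $w$ from Lemma A2 with $z=(e,0)$. Put $s=t^{2/3}$ and $x'=se+td+s^2w$. Then

$$G_i(z')=s\,a_i\cdot e+t\ell_i(d,1)+s^2\big(a_i\cdot w+q_i(e,0)\big)+O(st+s^3). \tag{10}$$

Since $s^2=o(t)$, the constraints inactive at $d$ are negative. The others are at most $o(s^2)$. The objective is at most $vt+o(s^2)$ in Case 1, and at most $v^\circ t+O(t^{4/3})$ in Case 2.

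On either kind of arc, therefore,

$$g_i^+(z')\le o(|z'|^2)\quad(i\ge1),\qquad g_0^+(z')\le T(t)+o(|z'|^2).$$

Choose points $z_j'=(x_j',t_j)$ on the arc with $|z_{j+1}'|\le t_j/(4j)$. By Lemma A3, we may subtract from all the $g_i^+$ bumps at these points, of heights $h_j=o(|z_j'|^2)$ and radii $r_j=o(|z_j'|)$, so that $x_j'$ becomes feasible with objective less than $T(t_j)$.

By assumption, the new realization has minimizers $x_j=O(t_j)$. For large $j$ their values are less than $T(t_j)$. By (9), the point $(x_j,t_j)$ must lie in the support of a bump. Its norm is comparable to $t_j$, so for large $j$ this is the $j$th bump. Hence

$$|x_j-x_j'|\le2r_j. \tag{11}$$

On an arc of kind (b), this contradicts $x_j=O(t_j)$. Thus $\Gamma=\{0\}$.

Finally, let $d_j$ run through a countable dense subset of $\Delta$, visiting each member infinitely often. Take $z_j'$ on the arc (a) belonging to $d_j$. In addition to the spacing above, choose $t_j$ so small that $|x_j'-t_jd_j|\le t_j/j$ and that the height $h_j=t_j^2/j^3$ suffices. Take $r_j=t_j/(4j)$. Every choice of minimizers is now known to be $O(t)$, so (11) gives $x_j/t_j-d_j\to0$ for every choice. This completes (i). Part (iii) follows from (i) and (ii). Q.E.D.

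**Proof of Theorem 2.** Feasibility gives $\dot x\in P$. Apply Lemma 4 with $R=|\dot x|+1$. If $L(\dot x,1)=H$ is large, the minimizers satisfy its hypothesis with $\varepsilon=H^3t(1+o(1))$. Thus $D^\circ\ne\emptyset$, and $\dot x\in\Delta$ by (8). For small $t$, the lemma also gives

$$V(t)>vt+Q^\circ t^2\ \text{ in Case 1},\qquad V(t)\ge v^\circ t+\tfrac12cH^3t^2\ \text{ in Case 2}. \tag{12}$$

Suppose that $d\in\Delta$ and $d\ne\dot x$. Choose $L$ so that also $L(d,1)=-H$. On the arc (a) we have $L^3=-H^3t^3(1+o(1))$. For large $H$ the arc is feasible and contradicts (12).

Suppose next that $0\ne e\in\Gamma$ and that we are not in the excepted case. Choose $d\in S$ in Case 1, and $d\in P$ with $\ell_0(d,1)<v^\circ$ in Case 2. Use the arc (b) with this $d$, but with $s=\kappa\sqrt t$. Fix $\kappa>0$ so small that in (10) the constraints inactive at $d$ are negative and, in Case 2, $G_0(z')<v^\circ t$. The other constraints are at most $O(s^3)$. In Case 1, $G_0(z')\le vt+O(s^3)$.

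Now choose $L$ with $L(\dot x,1)=H$ and $L(e,0)=-H$. On the arc, $L^3=-H^3s^3(1+o(1))$. For large $H$ the arc is feasible, with objective at most $vt-s^3$ in Case 1 and less than $v^\circ t$ in Case 2. This again contradicts (12). Q.E.D.

For Theorem 3 we need a comparison lemma.

**LEMMA 5.** *Let $s=t^\gamma$, where $0<\gamma<1$. Suppose that every realization is stable with $x(t)=se+o(s)$. Then in no realization are there $\delta>0$ and points $z_j'=(x_j',t_j)\to0$, with $t_j>0$, such that*

$$|x_j'-s_je|\ge\delta s_j,\qquad g_i(z_j')\le o(|z_j'|^2)\ \ (i\ge1),\qquad g_0(z_j')\le V(t_j)+o(|z_j'|^2).$$

**Proof.** Suppose that there are. Pass to a subsequence with $|z_{j+1}'|+s_{j+1}\le t_j/(4j)$. Subtract bumps of radii $o(|z_j'|)$ that make $x_j'$ feasible with objective less than $V(t_j)$.

The new realization has minimizers $x_j=s_je+o(s_j)$. Since $|x_j-x_j'|\ge\delta s_j/2$ for large $j$, we have $|z_j'|=O(|x_j-x_j'|)$. So $(x_j,t_j)$ eventually misses the $j$th bump, and the spacing makes it miss the others. It is therefore feasible in the original realization, with objective less than $V(t_j)$. This is impossible. Q.E.D.

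**Proof of Theorem 3.** If $g_i(x,t)$ realizes the data, then $g_i(x,s^2)$ realizes the substituted data. Sufficiency thus follows from Theorem 1.

For necessity we use two standard facts (Ref. 16). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic curve is, for small $t>0$, either zero or of the form $t^\gamma e+o(t^\gamma)$ with $e\neq0$.

We may thus replace $\xi$ by a semialgebraic choice of minimizers for the realization $g_i=G_i$. If $\xi(t)=t\dot x+o(t)$, Theorem 1 gives (i). Otherwise

$$\xi(t)=se+o(s),\qquad s=t^\gamma,\quad0<\gamma<1,\quad e\ne0.$$

Feasibility gives $a_i\cdot e\le0$ for $i\ge1$. Put $p_i=q_i(e,0)$. For fixed $\theta$ and any $y=\theta se+o(s)$,

$$G_i(y,t)=a_i\cdot y+b_it+\theta^2s^2p_i+o(s^2). \tag{13}$$

*We first show that $\gamma=1/2$.* If $\gamma>1/2$, put $\eta=t$ and $\beta_i=b_i$. If $\gamma<1/2$, put $\eta=s^2$ and $\beta_i=0$. In both cases $\eta=o(s)$, and $b_it$ may be replaced by $\eta\beta_i$ in (13). Define

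$$Z=\{(u,\sigma)\mid\sigma\ge0,\ \ a_i\cdot u+\beta_i+\sigma p_i\le0\ \ (i\ge1)\},$$

$$\varphi(\sigma)=\inf\{a_0\cdot u+\beta_0+\sigma p_0\mid(u,\sigma)\in Z\}.$$

The point $(\xi/\eta,\,s^2/\eta)$ violates the inequalities of $Z$ by $o(s^2/\eta)$, which tends to zero. By Lemma A1, $Z$ contains a point $(u_t,\sigma_t)$ within $o(s^2/\eta)$ of it. Hence $\eta\sigma_t=s^2+o(s^2)$, and the value of the realization $G$ satisfies

$$V(t)\ge\eta\varphi(\sigma_t)-o(s^2).$$

If $\gamma>1/2$, then $0<\sigma_t\to0$. If $\gamma<1/2$, then $Z$ is a cone. In either case, for small $t$, the linear program defining $\varphi$ is feasible on $[0,4\sigma_t]$, and $\varphi$ is affine or identically $-\infty$ there.

For $\theta\in\{1/2,2\}$, Lemma A1 provides bounded vectors $u_t'$ with $(u_t',\theta^2\sigma_t)\in Z$. They may be taken optimal when $\varphi$ is finite. Put $x'=\theta se+\eta u_t'$. By (13), $G_i(x',t)\le o(s^2)$ for $i\ge1$. We can also arrange that $G_0(x',t)\le V(t)+o(s^2)$:

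- If $a_0\cdot e\ne0$, choose $\theta$ with $\theta a_0\cdot e<a_0\cdot e$. The terms of order $s$ then decide.
- If $a_0\cdot e=0$ and $\varphi$ is affine, choose $\theta$ with $\varphi(\theta^2\sigma_t)\le\varphi(\sigma_t)$.
- If $a_0\cdot e=0$ and $\varphi\equiv-\infty$, there is an $e'$ with $a_0\cdot e'=-1$ and $a_i\cdot e'\le0$ for $i\ge1$. Add to $x'$ the vector $|G_0(x',t)-V(t)|\,e'$, which is $o(s)$, and use (13) again.

Each alternative contradicts Lemma 5. Thus $\gamma=1/2$ and $t=s^2$.

*We now prove (ii).* Let $g'(x,s)$ be any realization of the substituted data. By Theorem 1, it suffices to show that $g'$ is stable with minimizers $se+o(s)$.

The functions $G_i(x,t)+g_i'(x,0)-G_i(x,0)$ realize the original data, and so form a stable realization. Hence $0$ is the only minimizer for $g'(\cdot,0)$ in some ball $B$. Suppose that, along a sequence $s_j\downarrow0$, the problem $g'$ has either no minimizer in $B$ or a minimizer $x_j'$ with $|x_j'-s_je|\ge\delta s_j$, where $\delta>0$.

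Pass to a subsequence and add to the $G_i$ bumps at $(s_je,t_j)$, of radii $s_j|e|/4$ and heights $o(s_j^2)$. Choose the heights so that the resulting realization $g$ satisfies

$$g_i(x,t_j)\ge g_i'(x,s_j)\qquad\text{for } |x-s_je|\le s_j|e|/4,\quad i=0,\dots,m.$$

Its minimizers $x_j=s_je+o(s_j)$ are then feasible for $g'$. Thus the $x_j'$ exist, and $g_0'(x_j',s_j)\le V(t_j)\to0$, where $V$ is the value of $g$. It follows that $x_j'\to0$.

If $|x_j'|/s_j$ is bounded away from zero on a subsequence, then $g_i(x_j',t_j)-g_i'(x_j',s_j)=o(|x_j'|^2)$ there. This contradicts Lemma 5.

Otherwise $x_j'=o(s_j)$. Put

$$x_j''=\tfrac14x_j+\tfrac34x_j'+\tfrac14s_je=\tfrac12s_je+o(s_j).$$

By (13), for $i=0,\dots,m$,

$$g_i(x_j'',t_j)=\tfrac14g_i(x_j,t_j)+\tfrac34g_i'(x_j',s_j)+\tfrac14s_j\,a_i\cdot e+o(s_j^2).$$

The constraints are thus at most $o(s_j^2)$. If $a_0\cdot e\le0$, the objective is at most $V(t_j)+o(s_j^2)$. If $a_0\cdot e>0$, the objective is $\tfrac12s_j\,a_0\cdot e+o(s_j)$, which is less than $V(t_j)$ for large $j$. Again Lemma 5 is contradicted. Q.E.D.

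## IV. REGULAR CONSTRAINTS AND KUHN-TUCKER POINTS

Gollan's qualification requires a $d$ with $\ell_i(d,1)<0$ for all $i\ge1$. It implies $\Lambda=\emptyset$ and $D^\circ=D=P$.

**COROLLARY 6.** *Under Gollan's qualification, (5) is equivalent to the following three conditions together:*

- *a Kuhn-Tucker multiplier exists at $t=0$;*
- *$Q(e,0)>0$ for all $0\ne e\in C$;*
- *$Q(d,1)$ has exactly one minimizer on $S$.*

*These conditions are necessary even for the cubic realizations of Theorem 2 to be stable with a common right derivative.*

**Proof.** If no multiplier exists, the linear program is unbounded. Then $\Gamma=C\ne\{0\}$ and $\Delta=\emptyset$. If a multiplier exists, we are in Case 1, and (3) gives the equivalence. The last assertion follows from Theorem 2. Q.E.D.

The sufficiency of these three conditions is the classical result of Refs. 4–7 and 9.

**COROLLARY 7.** *Suppose that there is exactly one multiplier $\pi$ at $t=0$, and that (2) has exactly one solution $(\dot x,\dot\pi)$. Then (5) holds if and only if $q_\pi(e,0)>0$ for all $0\ne e\in C$. In that case, in every realization, the minimizers and their multipliers satisfy*

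$$x(t)=t\dot x+o(t),\qquad\pi(t)=\pi+t\dot\pi+o(t).$$

**Proof.** Uniqueness of $\pi$ excludes any nonzero $\lambda\ge0$ with $\sum\lambda_ia_i=0$. This is the Mangasarian-Fromovitz qualification, which implies Gollan's. We have $Q=q_\pi$, and the stated positivity means that $\Gamma=\{0\}$. When it holds, $\Delta$ is nonempty by Theorem 1. Each point of $\Delta$ minimizes $q_\pi(d,1)$ on $S$, and the Kuhn-Tucker conditions of that problem are (2). Hence $\Delta=\{\dot x\}$.

By the qualification, the multipliers $\pi(t)$ exist and are bounded. Therefore $a_0+\sum\pi_i(t)a_i=O(t)$, and Lemma A1 gives $\pi(t)-\pi=O(t)$. Every cluster point of $(\pi(t)-\pi)/t$ solves (2) together with $\dot x$, and so equals $\dot\pi$. Q.E.D.

Reference 1 also covers Kuhn-Tucker points that are not minimizers, assuming that they exist. For these, the exact replacement of (2) keeps one more order in the constraints. Related formulas under constraint qualifications appear in Ref. 17. Write $(\alpha,\beta)\succeq0$ if $\alpha>0$, or if $\alpha=0\le\beta$.

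**THEOREM 8.** *Let $0\ne z\in E^{n+1}$. Some realization has Kuhn-Tucker points $x_j$ at $t_j>0$, with $(x_j,t_j)\to0$ in the direction $z$, if and only if there are $0\neq\lambda\in E^{m+1}$, $\mu\in E^{m+1}$ and $w\in E^{n+1}$ such that*

$$\begin{aligned}
&\sum_{i=0}^m\lambda_ia_i=0,\qquad\sum_{i=0}^m\big(\lambda_i\nabla_xq_i(z)+\mu_ia_i\big)=0,\\
&(z_{n+1},w_{n+1})\succeq0,\qquad(\lambda_i,\mu_i)\succeq0\quad(i\ge0),\\
&-\big(\ell_i(z),\ \ell_i(w)+q_i(z)\big)\succeq0\quad(i\ge1),
\end{aligned}$$

*and such that, for each $i\ge1$, at least one of the two pairs with index $i$ vanishes.*

*Consequently, all Kuhn-Tucker points tending to $0$ as $t\downarrow0$ satisfy $x=t\dot x+o(t)$, in every realization, if and only if every such $z$ is a positive multiple of $(\dot x,1)$.*

**Proof.** Let $z_j=(x_j,t_j)$, with $z_j/s_j\to z$ and $s_j\downarrow0$. Normalize the multipliers, including the coefficient of the objective, to vectors $\lambda^j$ with sum one. We may suppose that they have a common support $J$ and converge to $\lambda$. Stationarity gives $\sum_0^m\lambda_ia_i=0$ and

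$$\sum_{i=0}^m\frac{\lambda_i^j-\lambda_i}{s_j}\,a_i\ \to\ -\sum_{i=0}^m\lambda_i\nabla_xq_i(z).$$

The coefficients on the left vanish off $J$ and are nonnegative where $\lambda_i=0$. The closedness assertion of Lemma A1 supplies $\mu$ with the same properties.

Put $w_j=(z_j-s_jz)/s_j^2$. For $i\ge1$ we have $\ell_i(z)\le0$, with equality on $J$. Where $\ell_i(z)=0$, we have $\ell_i(w_j)+q_i(z)+o(1)\le0$, again with equality on $J$. If $z_{n+1}=0$, the last component of $w_j$ is positive. The same closedness assertion supplies $w$.

Conversely, put

$$z(s)=sz+s^2w+s^3(0,\dots,0,1),\qquad\lambda(s)=\lambda+s\mu+s^2(1,0,\dots,0).$$

For small $s>0$, the last component of $z(s)$ is positive, $\lambda(s)\ge0$, and $\lambda_0(s)>0$. Each constraint has either $G_i(z(s))<0$ and $\lambda_i(s)=0$, or $G_i(z(s))=O(s^3)$. Also $\sum_0^m\lambda_i(s)\nabla_xG_i(z(s))=O(s^2)$.

At $s=8^{-j}$, for large $j$, use Lemma A3 with radii $|z(s)|/4$ to cancel the values of order $s^3$. Use it also to cancel the stationarity error, by changing the gradient of one function whose $\lambda_i$ is positive. The result is a realization with the required Kuhn-Tucker points. Q.E.D.

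## V. FOUR EXAMPLES

**Example 1: unique solvability of (2) is not sufficient.** For $0\le t<1$, minimize

$$\tfrac13x_1^3+x_1x_2+\tfrac12x_2^2-t(x_1+x_2)-t^2x_1\quad\text{s.t. } x\ge0.$$

The Kuhn-Tucker conditions require

$$\pi_1=x_1^2+x_2-t-t^2\ge0,\qquad\pi_2=x_1+x_2-t\ge0,\qquad\pi_ix_i=0.$$

If $x_2>0$, then $x_2=t-x_1$ and $0\le x_1<t$. This gives $\pi_1=x_1^2-x_1-t^2<0$, which is impossible. The unique solution is therefore

$$x(t)=\big(\sqrt{t+t^2},\,0\big),\qquad\pi(t)=\big(0,\,x_1(t)-t\big).$$

It is the global minimizer, since the objective is coercive on the quadrant.

System (2) reads $\dot\pi_1=\dot x_2-1$ and $\dot\pi_2=\dot x_1+\dot x_2-1$, with $\dot x$ and $\dot\pi$ nonnegative and complementary. Its only solution is $\dot x=(0,1)$, $\dot\pi=0$. All the hypotheses of Theorem 3 of Ref. 1 hold, yet $x(t)$ has no right derivative at $0$.

The gap is in Lemma 2 of Ref. 1, which tacitly takes the difference quotients to be bounded. Our test detects the failure, since $(1,0)\in\Gamma$.

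**Example 2: cases beyond Gollan's qualification.** Take two discs that touch at $t=0$:

$$g_1=x_1^2+x_2^2-2x_1,\qquad g_2=x_1^2+x_2^2+2x_1-2t^2.$$

Here $P=\{d\mid d_1=0\}$, $N=|x|^2-t^2$ and $D=\{0\}\times[-1,1]$. For every objective, $\Gamma=\{0\}$.

For $g_0=x_2$ there is no multiplier. Case 2 applies and gives $\Delta=\{(0,-1)\}$.

For $g_0=x_1-x_2^2-tx_2$ the multipliers are unbounded. Case 1 applies, with $Q(d,1)=-\tfrac12d_2^2-d_2$ on $S$, and gives $\Delta=\{(0,1)\}$.

For each objective, every realization has the indicated derivative.

**Example 3: the role of $D^\circ$.** Let $n=1$, $g_0=x$, $g_1=x(t-x)$ and $g_2=x(x-2t)$. Then $D=\{0\}\cup[1,2]$, $D^\circ=(1,2)$ and $\Gamma=\{0\}$. The objective has a unique minimizer on $D$, but $\Delta=\{0,1\}$. In some realization, $x(t)/t$ has both cluster points.

**Example 4: the exception in Theorem 2 is needed.** Take the data

$$G_0=x_1+x_2^2,\quad G_1=-x_1,\quad G_2=t(x_2-x_1),\quad G_3=-t(x_2+x_1).$$

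This is Case 2, with $v^\circ=v=0$, $\Delta=\{0\}$ and $\Gamma=\{e\mid e_1=0\}$. By Theorem 1, some $C^2$ realization has no choice of minimizers that is $O(t)$.

In a $C^3$ realization, however, $(Kt^2,0)$ is feasible for large $K$, so $V(t)\le O(t^2)$. The inequalities $g_0\le O(t^2)$ and $g_1\le0$ give $|x_1|+x_2^2=O(t^2+|z|^3)$. On a small ball this forces $x(t)=O(t)$, and (8) gives $x(t)=o(t)$.

## APPENDIX: LEMMAS ON SYSTEMS OF INEQUALITIES

The first lemma is classical. The closedness follows from Farkas' lemma, and the estimate is Hoffman's (Ref. 18).

**Lemma A1.** *For a fixed matrix $A$, the set of $c$ for which $Au\le c$ is solvable is closed. There is a constant $K$ such that, for each such $c$, every $u$ lies within $K|(Au-c)_+|$ of a solution.*

**Lemma A2.** *Let $d\in P$, let $I=\{i\ge1\mid\ell_i(d,1)=0\}$, and suppose that $N(z)\le0$. Then there is a $w\in E^n$ with*

$$a_i\cdot w+q_i(z)\le0,\qquad i\in I,$$

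*and, if $d\in S$, also with $a_0\cdot w+q_0(z)=Q(z)$.*

*If $N(z)<0$, the inequalities can instead be made strict, with $a_0\cdot w+q_0(z)$ arbitrarily close to $Q(z)$ when $d\in S$.*

**Proof.** Let $\lambda\ge0$ and $\sum\lambda_ia_i=0$. Then $\sum\lambda_ib_i=\sum\lambda_i\ell_i(d,1)$, which vanishes exactly when $\lambda$ is supported on $I$. Farkas' lemma therefore gives $w$. If $N(z)<0$, apply the same argument to the numbers $q_i(z)+\varepsilon$, for small $\varepsilon>0$, to obtain strict inequalities.

Now let $d\in S$. In the same way, a vector $\pi\ge0$ with $a_0+\sum\pi_ia_i=0$ is supported on $I$ exactly when it lies in $\Pi$. By linear programming duality, the least value of $a_0\cdot w+q_0(z)$ is $\max_{\pi\in\Pi}q_\pi(z)$. This equals $Q(z)$, because $N(z)\le0$. Convex combinations of an optimal $w$ and a strictly feasible one give the last assertion. Q.E.D.

The last lemma lets us alter a realization near a sequence of points without changing its data.

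**Lemma A3.** *Let $0<|z_{j+1}|\le|z_j|/4$ and $0<r_j\le|z_j|/4$. Let $h_j=o(r_j^2)$ be numbers and $k_j=o(r_j)$ vectors. Then there is a $C^2$ function $\rho$ such that:*

- *$\rho$ and its first and second derivatives vanish at $0$;*
- *$\rho(z)=h_j+k_j\cdot(z-z_j)$ for $|z-z_j|\le r_j$;*
- *$\rho$ vanishes outside the balls $|z-z_j|\le2r_j$.*

*If $k_j=0$ and only numbers $h_j=o(|z_j|^2)$ are prescribed, one can choose $r_j=o(|z_j|)$.*

**Proof.** Let $\chi$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Put

$$\rho(z)=\sum_j\big(h_j+k_j\cdot(z-z_j)\big)\,\chi\big((z-z_j)/r_j\big).$$

We call the $j$th term a *bump* of height $h_j$ and radius $r_j$. Its support lies in the shell $|z_j|/2\le|z|\le3|z_j|/2$, and these shells are disjoint. Its derivatives of order $\nu\le2$ are $o(r_j^{2-\nu})$, and hence $o(|z|^{2-\nu})$. This proves the first assertion. For the second, take

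$$r_j=|z_j|\min\big\{\tfrac14,\ (|h_j|/|z_j|^2)^{1/4}+1/j\big\}.$$

Q.E.D.
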